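# The Price of Fixed Sensor Selection for State Estimation Over Independent Packet-Dropping Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sensors report to a remote Kalman filter over channels with independent Bernoulli losses, under a power budget $\mathcal E$ per step. The existing convex method minimizes an upper bound on the expected error and rounds without a guarantee. We treat the expected error itself and compare a fixed selection with the best time-varying offline schedule. The process may be unstable. We assume nondegenerate process noise, and that the filter using all $N$ sensors has a normalized covariance with $L^p$ norm at most $\kappa$, for a fixed $p>1$. Let $\Delta=\omega r\log(N\kappa)$, where $r$ is the rank of the measurement matrix and $\omega$ is the largest expected power per delivered packet. For $\mathcal E>C_p\Delta$, a randomized algorithm polynomial in $N$ and $\kappa$ finds a selection within a factor $\mathcal E/(\mathcal E-C_p\Delta)$ of the best schedule. The order of $\Delta$ is sharp in the worst case. For some $c>0$, every selection can lose a factor $\mathcal E/(\mathcal E-c\Delta)$, and approximating the best selection within that factor is NP-hard.**

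***Index Terms*—Networked state estimation, sensor selection, sensor scheduling, packet drops, randomized rounding.**

## I. Introduction

The error covariance of the classical Kalman filter [1] is deterministic. When measurements cross a lossy network it becomes random, and rare runs of losses can dominate its mean [2]. A designer who can power only some of the sensors must therefore balance precision against redundancy.

Sensor selection is best understood for a static vector. Joshi and Boyd [3] used a convex relaxation. Nikolov *et al.* [4] and Lau and Zhou [5] gave roundings whose loss vanishes as the budget grows relative to the dimension, and Dereziński *et al.* [6] treated the Bayesian case. White *et al.* [7] formulated relaxed design problems with failing sensors.

For a dynamic process with reliable channels, Zhang *et al.* [8] proved NP-hardness, and Ye *et al.* [9] excluded constant approximation factors for unrestricted budgets. Greedy guarantees over finite horizons depend on the noise levels [10], and a recent survey [11] lists their extension to the steady state as open. Calle and Bopardikar [12] gave concentration bounds for sensors drawn with replacement.

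For random arrivals, the usual approach is to optimize a deterministic surrogate. Mo *et al.* [13] minimized a lower bound based on the mean information. Choe and Han [14] bracketed the expected covariance of a given schedule between two surrogates. The closest work is that of Yang *et al.* [15]. They posed the minimization of the long-run expected error and restricted it to fixed selections. They then replaced the error by an upper bound from a modified algebraic Riccati equation (MARE), expressed that bound by matrix inequalities, and rounded a relaxation.

The restriction, the replacement and the rounding each cause a loss. To our knowledge, no published result bounds the total. This paper makes three contributions.

1) Under the assumptions of Section II, and for budgets above a threshold, we compute a fixed selection whose true cost is within an explicit factor of the best offline schedule (Theorem 1). The factor tends to one as the budget grows relative to the threshold.
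2) We show that the threshold and the factor have the right order, including the logarithm (Theorem 2). This holds both for the advantage of scheduling over selection and, in the sense of NP-hardness, for computing a selection. The obstruction comes from the dynamics: information can grow superlinearly along an unbroken run of packets.
3) We give instances on which our factor tends to one while the exact minimizer of the MARE bound loses an unbounded factor.

Section II states the problem. Sections III and IV prove the upper and lower bounds, Section V gives examples, and the Appendix contains the longer proofs.

*Notations:* $X'$ is the transpose, $\|X\|$ the spectral norm, and $X\ge Y$ the semidefinite order. $\mathbf E$ is expectation and $\mathbf 1$ is the all-ones vector. Running times count real arithmetic operations, random draws and standard matrix factorizations.

## II. Problem Setup

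### A. System Model

The process and its $N$ sensors obey
$$x_{k+1}=Ax_k+w_k,\qquad y_k^i=C_ix_k+v_k^i,$$
with $x_k\in\mathbb R^n$. The initial state and the white noises are independent, zero-mean and Gaussian, with covariances $\Pi\ge0$, $Q>0$ and $R_i>0$. Measurements may have any dimension, and no single sensor needs to make the system detectable. Put
$$S_i=C_i'R_i^{-1}C_i,\qquad S=\sum_iS_i,\qquad r=\operatorname{rank}S\ge1 .$$

### B. Scheduling and Channel Model

A *schedule* $\theta$ is a sequence $\gamma_k\in\{0,1\}^N$ chosen offline. Sensor $i$ transmits at time $k$ if $\gamma_k^i=1$, at cost $c_i>0$. We write $c(\gamma)=\sum_ic_i\gamma^i$. A *selection* is a constant schedule.

The arrival indicators $\tau_k^i$ are Bernoulli with means $\lambda_i\in(0,1]$. They are independent over $i$ and $k$, and independent of the initial state and the noises. Let $\omega=\max_ic_i/\lambda_i$.

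### C. Estimation Process

For $\gamma\in[0,1]^N$ let $U_k(\gamma)=\sum_i\gamma^i\tau_k^iS_i$. The *a priori* and *a posteriori* covariances satisfy
$$X_k=AP_{k-1}A'+Q,\qquad P_k=\big(X_k^{-1}+U_k(\gamma_k)\big)^{-1},\qquad P_0=\Pi .$$

We use two standard facts. First, the map $X_k\mapsto X_{k+1}$ extends to a monotone concave map on semidefinite matrices [2], and it decreases with $U_k$. Any composition $\Psi$ of such maps is therefore monotone and concave, and
$$\Psi(aX)\le a\Psi(X)\quad\text{for }a\ge1. \tag{1}$$

Second, if $\Pi=0$, then $P_T$ is the last diagonal block of
$$\big(\Omega+\operatorname{diag}(U_1,\dots,U_T)\big)^{-1}. \tag{2}$$
Here $\Omega>0$ is the matrix of the quadratic form $\sum_{k=1}^T(x_k-Ax_{k-1})'Q^{-1}(x_k-Ax_{k-1})$ with $x_0=0$.

### D. Problem Description

We study the original problem of [15], before its restriction to selections.

*Problem 1:* Minimize
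$$J(\theta)=\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\mathbf E\operatorname{Tr}P_k$$
subject to $c(\gamma_k)\le\mathcal E$ for all $k$. Denote the infimum by $J^\star$.

Let $X_k^\circ$ be the *a priori* covariance when $\Pi=0$ and all sensors transmit over their lossy channels.

*Assumption 1:* Numbers $p>1$ and $\kappa\ge2$ are given such that
$$\mathbf E\big[\operatorname{Tr}\big((Q^{-1}+S)X_k^\circ\big)\big]^p\le\kappa^p\quad\text{for all }k\ge1 .$$

*Remark 1:* The assumption does not depend on the state coordinates. If $A$ is stable with stationary covariance $\Sigma$, any $\kappa\ge\max\{2,\operatorname{Tr}((Q^{-1}+S)\Sigma)\}$ works for every $p$. Whenever $J^\star<\infty$, the assumption holds for some $p$ and $\kappa$ (Appendix C), although $p$ may be close to one.

Throughout, $\Delta=\omega r\log(N\kappa)$.

## III. Near-Optimal Selection Over Packet-Dropping Channels

In this section we choose coordinates in which $Q=I$. After scaling, the objective becomes $\operatorname{Tr}(WP_k)$ with $W>0$ and $\operatorname{Tr}W=1$. Since $X_1^\circ=I$ and $X_2^\circ\ge A(I+S)^{-1}A'+I$, Assumption 1 gives
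$$\operatorname{Tr}(I+S)\le\kappa,\qquad \|A\|^2+1\le\kappa^2,\qquad J^\star\ge1/\kappa . \tag{3}$$
The last bound uses $P_k\ge(I+S)^{-1}$.

Fix $\varepsilon\in(0,1]$ and put $\mu=\varepsilon/(12\kappa)$. A quantity is called *polynomial* if it is at most a power of $N\kappa/\varepsilon$ whose exponent depends only on $p$.

### A. Convex Relaxation

For a horizon $T$ and $\eta\in(0,1]$, define
$$\mathbf S_i=\operatorname{diag}(\tau_1^iS_i,\dots,\tau_T^iS_i),\qquad \mathbf H(\gamma)=\Omega+\eta I+\sum_i\gamma^i\mathbf S_i .$$
With $D=(0,\dots,0,W^{1/2})'$, let
$$f(\gamma)=\operatorname{Tr}\big(D'\mathbf H(\gamma)^{-1}D\big),\qquad F(\gamma)=\mathbf Ef(\gamma).$$
By (2), $f$ is the error of a filter that starts from a known state and receives extra information $\eta I$ at each step. It is convex in $\gamma$ and lies in $[0,1/\eta]$.

*Problem 2:* Minimize $F(\gamma)$ over $\gamma\in[0,1]^N$ with $c(\gamma)\le\mathcal E$. Denote the minimum by $F^\star(\mathcal E)$.

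The next lemma adapts the convexity argument of [13], leaving the arrivals random.

*Lemma 1:* $F^\star(a\mathcal E)\le J^\star/a$ for $0<a\le1$.

*Proof:* Define $\varphi(\gamma_1,\dots,\gamma_T)$ like $F$, but with weights $\gamma_j$ at time $j$. It is convex and continuous. For a feasible schedule and $k\ge T$, monotonicity gives
$$\mathbf E\operatorname{Tr}(WP_k)\ge\varphi(\gamma_{k-T+1},\dots,\gamma_k).$$
Take a subsequence of $K$ along which $K^{-1}\sum_{k\le K}\gamma_k$ converges to some $\bar\gamma$. Then $c(\bar\gamma)\le\mathcal E$. Average the inequality over $T\le k\le K$ and apply Jensen's inequality. Each averaged argument tends to $\bar\gamma$, so $J(\theta)\ge F(\bar\gamma)$. Finally, $\mathbf H(a\bar\gamma)\ge a\mathbf H(\bar\gamma)$ gives $F(a\bar\gamma)\le F(\bar\gamma)/a$. ■

### B. Rounding

A fractional solution can obtain redundancy almost for free, by giving tiny weights to many precise sensors. A selection has to pay for it. We therefore first set aside a reserve.

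*Lemma 2:* For $L\ge64$, one can compute $t\in[0,1)^N$ in $O(N^2\log(L\kappa/\eta))$ matrix iterations such that, with
$$\tilde S_i=(1-t_i)S_i,\qquad B=\eta I+\sum_i\lambda_it_i\tilde S_i,$$
we have $\operatorname{Tr}(\tilde S_iB^{-1})\le2/L$ for all $i$, and $\sum_i\lambda_it_i\le3rL/2$.

*Proof:* See Appendix A. ■

This reweighting is related to robust scatter estimation [16] and to the leverage-reducing weights of [17].

Write $M(u)=\eta I+\sum_i\lambda_iu^i\tilde S_i$ and $\beta=\lceil\log_2(2N)\rceil$. We round $\gamma\in[0,1]^N$ as follows.

1) Set $\tilde\gamma^i=\min\{1,\gamma^i+2t_i\}$, $M=M(\tilde\gamma)$ and $\ell_i=\operatorname{Tr}(\tilde S_iM^{-1})$.
2) Round $\min\{1,(1+32\ell_i)\tilde\gamma^i\}$ up to a multiple $z^i$ of $2^{-\beta}$.
3) Starting from $z$, do the following for $j=\beta,\dots,1$. List the coordinates that are odd multiples of $2^{-j}$ by decreasing cost, and pair consecutive ones. In each pair, add $2^{-j}$ to one member and subtract it from the other, according to an independent fair coin. An unpaired last coordinate moves by $\pm2^{-j}$ with equal probabilities.

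Step 3 is bitwise rounding with pairing, as in [18]. Oversampling by leverage, as in step 2, is close in spirit to [6]. The output $\xi$ lies in $\{0,1\}^N$. Call it *regular* if $M/2\le M(\xi)\le4M$.

*Lemma 3:* Let $\delta=2n\beta e^{-L/1200}$.

1) Always $c(\xi)\le c(\gamma)+4\omega rL$.
2) With probability at least $1-\delta$, $\xi$ is regular. Every regular $\xi$ satisfies
$$\Pr\big\{\eta I+U_k(\xi)\ge U_k(\mathbf 1)/(2N)\big\}\ge1-\delta, \tag{4}$$
where the probability is over the arrivals.
3) $\mathbf EF(\xi)\le F(\gamma)+(T+1)\delta\kappa^2/\eta^3$.

*Proof:* See Appendix B. ■

### C. Stability Analysis

The actual filter runs forever and does not receive the information $\eta I$. The event in (4) may also fail infinitely often. The next two lemmas control these effects, even for unstable $A$. Put $q=(1+p)/2$.

*Lemma 4:* There are polynomial $K_0$, $1/\eta_0$ and $1/\delta_0$ with the following property. If a selection satisfies (4) with $\eta\le\eta_0$ and $\delta\le\delta_0$, then $\limsup_k\mathbf E\|X_k\|^q\le K_0^q$ for every $\Pi$.

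*Proof:* See Appendix C. ■

*Lemma 5:* There are polynomial $T$ and $1/\eta$ such that every selection $\xi$ satisfying (4) with $\delta\le\delta_0$ has
$$J(\xi)\le(1+\mu)F(\xi)+\mu .$$

*Proof:* See Appendix D. ■

### D. Performance Guarantee

***Theorem 1:*** Under Assumption 1, there is a constant $C_p$, depending only on $p$, for which the following hold.

1) For every $\mathcal E\ge0$ and $\varepsilon\in(0,1]$, there is a selection $\xi$ with
$$c(\xi)\le\mathcal E+C_p\,\omega r\log(N\kappa/\varepsilon),\qquad J(\xi)\le(1+\varepsilon)J^\star .$$
2) For every $\mathcal E>C_p\Delta$, there is a selection $\xi$ with
$$c(\xi)\le\mathcal E,\qquad J(\xi)\le\frac{\mathcal E}{\mathcal E-C_p\Delta}\,J^\star .$$

A randomized algorithm finds these selections with probability at least $0.99$. For fixed $p$, its running time is polynomial in $N$, $\kappa$ and, in part 1, $1/\varepsilon$.

*Proof:* Take $T$ and $\eta$ from Lemma 5. Choose $L\ge64$ so that
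$$\delta\le\min\Big\{\delta_0,\ \frac{\mu\eta^3}{8(T+1)\kappa^2}\Big\}.$$
Since $n\le\kappa$, we can take $L=O_p(\log(N\kappa/\varepsilon))$. Write $F^\star=F^\star(\mathcal E)$.

With $Z=\mathbf H(\gamma)^{-1}D$, we have $-\partial_if=\operatorname{Tr}(Z'\mathbf S_iZ)\ge0$. These numbers sum to at most $\kappa/\eta^2$. On a convex compact set of diameter $D_0$, averaged projected stochastic gradient descent with gradient bound $G_0$ has expected error at most $D_0G_0/\sqrt R$ after $R$ steps [20]. Here $D_0\le\sqrt N$. Thus polynomially many steps give a feasible $\gamma$ with $\mathbf EF(\gamma)\le F^\star+\mu$.

Round $\gamma$. By Lemma 3, $\mathbf EF(\xi)\le F^\star+2\mu$. By Markov's inequality, $F(\xi)\le F^\star+3\mu$ with probability at least $\mu/(F^\star+3\mu)\ge\mu\eta/4$. With probability at least $\mu\eta/8$, this holds and $\xi$ is regular.

Run $\lceil48/(\mu\eta)\rceil$ independent trials and keep the regular outputs. By Hoeffding's inequality, polynomially many samples estimate all their values of $F$ within $\mu$, with probability at least $0.995$. Return the output with the smallest estimate. With probability at least $0.99$, it exists and has $F(\xi)\le F^\star+5\mu$. Lemma 5 then gives
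$$J(\xi)\le(1+\mu)F^\star+11\mu . \tag{5}$$
Part 1 follows from Lemma 1, (3) and Lemma 3.

For part 2, if $\mathcal E\ge c(\mathbf 1)$, selecting all sensors is optimal. Otherwise $\mathcal E<N\omega$. Take $\varepsilon=1/N\le\omega/\mathcal E$ and run the algorithm with budget $\mathcal E-4\omega rL$. The output is feasible. By (5), Lemma 1 and (3),
$$\frac{J(\xi)}{J^\star}\le\frac{\mathcal E+\omega}{\mathcal E-4\omega rL}\le\frac{\mathcal E}{\mathcal E-4\omega rL-\omega}.$$
Finally, $4\omega rL+\omega\le C_p\Delta$ for a suitable $C_p$. ■

*Remark 2:* With $d$ available channels and arrival rates at least $\lambda$, the factor is $1+O_p\big(r\log(N\kappa)/(\lambda d)\big)$ once $d\ge2C_p\Delta$. This is consistent with [9], where the budget is unrestricted. For static problems with reliable scalar sensors, the bounds of [4], [5] do not have the factor $\log(N\kappa)$. The next section shows that here it cannot be removed.

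## IV. Limits of Sensor Selection

***Theorem 2:*** There is an absolute constant $c>0$ such that the following hold for every $p>1$ and every rational $\lambda\in(0,1/2]$. All instances satisfy Assumption 1 and have $c_i=1$, $\lambda_i\in\{\lambda,1\}$ and $\mathcal E=d$.

1) There are instances, with $r$ and $d/\Delta$ arbitrarily large, on which every feasible selection has
$$J\ge\frac d{d-c\Delta}\,J^\star .$$
2) It is NP-hard to find a feasible selection within a factor $d/(d-c\Delta)$ of the best feasible selection. This holds even if $\kappa$ is polynomial in $N$ and $d/\Delta$ exceeds any prescribed constant.
3) There are instances with $d\ge c\Delta$ on which the ratio of the best feasible selection to $J^\star$ is arbitrarily large.

### A. A Class of Systems

Unless P = NP, minimum vertex cover in cubic graphs has no polynomial-time approximation within some factor $1+\alpha_0>1$ [21]. Fix $\alpha\le\min\{1/10,\alpha_0/5\}$ with $1/\alpha$ a positive integer.

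Take a cubic graph on $\nu$ vertices and an integer $b$, sufficiently large in terms of $p$. Put $h=b^{6/\alpha}$, and let $m$ be the least integer with $(1-\lambda)^m\le1/(4h)$. Then
$$(1-\lambda)^m\ge\frac1{8h},\qquad \frac{\log h}{2\lambda}\le m\le1+\frac{\log(4h)}\lambda . \tag{6}$$
The budget is any integer $d$ with $m\nu/3+2\le d\le b$.

Each edge has a *drift* $u$. For each of its two endpoints, the edge also has a *position* $s$ and an *input* $g$:
$$u_{k+1}=u_k+w^u_k,\qquad s_{k+1}=s_k+u_k+g_k+w^s_k,\qquad g_{k+1}=w^g_k .$$
The noises are independent, with variances $h^{-4}$, $h^{-3}$ and $1$, respectively. One further state $x^0$ is white with unit variance, and $\Pi=0$. The sensors are as follows.

- One reliable sensor measures all positions, with noise covariance $I$.
- Each vertex has $m$ sensors of arrival rate $\lambda$. Each measures the three inputs at that vertex, with noise covariance $h^{-3}I$.
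- There are $d$ reliable sensors of $x^0$, with unit noise variance.

In the trace, give the drifts weight $h^3$, the state $x^0$ weight $b^4$, and all other states weight one. An integer rescaling of the coordinates turns this into the ordinary trace without affecting $r$ or Assumption 1.

Divide time into *frames* of $2h$ steps. For a selection, call a vertex *active* if more than $(1-\alpha)m$ of its sensors are chosen.

*Lemma 6:*

1) Suppose a schedule always uses the position sensor and $j$ sensors of $x^0$, where $1\le j<d$. Suppose each edge has an endpoint whose $m$ sensors all transmit during every fourth frame. Then $J\le b^4/j$.
2) A feasible selection with $k$ active vertices has $J\ge b^4/(d+1-(1-\alpha)mk)$. If these vertices do not form a vertex cover, then $J\ge b^6/1025$.
3) Assumption 1 holds with $\kappa=h^5$, and for this value $\Delta\le84m\nu$.

*Proof:* See Appendix E. ■

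### B. Proof of Theorem 2

Set $c=\alpha/84$, so that $c\Delta\le\alpha m\nu$. We use the inequality $y/(y-a)\ge d/(d-a)$, valid for $0\le a<y\le d$.

Split the vertices into four groups of size at most $\lceil\nu/4\rceil\le\nu/3$. Let the groups transmit in turn, one frame each. Lemma 6 gives
$$J^\star\le\frac{b^4}{d-1-m\nu/3}. \tag{7}$$
Every vertex cover of a cubic graph has at least $\nu/2$ vertices. Making a cover active therefore takes more than $0.45m\nu$ sensors.

*Part 1.* Let $d\ge2m\nu$. By Lemma 6, every feasible selection has $J\ge b^4/(d+1-0.45m\nu)$. Since $m\nu\ge120$ for large $b$, comparison with (7) gives a ratio of at least $d/(d-m\nu/10)\ge d/(d-c\Delta)$. For any $\nu$, taking $b=d\to\infty$ makes $d/\Delta$ arbitrarily large.

*Part 2.* Take $b=d=\nu^2$ with $\nu$ large. The instance has polynomial size, $\kappa$ is polynomial in $N$, $d\ge2m\nu$, and $d/\Delta\to\infty$. Let $k^\star$ be the minimum cover size. By Lemma 6, the best selection costs at most $b^4/(d-1-mk^\star)$. A selection within the stated factor therefore costs at most
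$$\frac{b^4}{d-1-mk^\star-\alpha m\nu}<\frac{b^6}{1025}.$$
Its active vertices form a cover, and by Lemma 6 their number $k$ satisfies
$$(1-\alpha)mk\le mk^\star+\alpha m\nu+2\le(1+3\alpha)mk^\star .$$
Hence $k\le(1+5\alpha)k^\star\le(1+\alpha_0)k^\star$, which proves hardness.

*Part 3.* Fix $\nu$, let $b\to\infty$, and take $d=\lceil m\nu/3\rceil+2$. Then $c\Delta\le d<0.45m\nu$, so no feasible selection makes a cover active. Every selection costs at least $b^6/1025$, whereas $J^\star\le b^4$ by (7). ■

## V. Examples

The two examples show that the surrogates discussed in Section I cannot yield Theorem 1, even if they are minimized exactly. Both have unit costs and budget $d$.

*Example 1 (the MARE bound):* Fix an integer $j\ge1$, and take a scalar process with $A=d^j$ and $Q=1$. There are $d$ reliable sensors with $S_i=1$, and $d$ lossy sensors with $S_i=d^{2j}$ and $\lambda_i=1/2$. The bound $V$ minimized in [15, Problem 6] solves
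$$V=1+A^2\Big(V^{-1}+\sum_i\frac{\gamma^i\lambda_iS_i}{1+(1-\lambda_i)S_iV}\Big)^{-1}.$$
A reliable sensor contributes $1$ to the sum, and a lossy one contributes less than $1/V\le1$. The unique minimizer thus takes all the reliable sensors. Its true cost is at least $1/(d+1)$.

Taking the lossy sensors instead gives
$$\mathbf EP_k\le d^{-2j}+2^{-d}\big(d^{2j}\mathbf EP_{k-1}+1\big),$$
so $J\le2d^{-2j}$ for large $d$. The MARE minimizer loses a factor of at least $d^{2j}/(2d+2)$. For the *a priori* error it loses at least $d^{2j}/(3d+3)$. Here $\kappa=d^{O(j)}$ is valid with $p=2$, so Theorem 1 guarantees the factor $1+O(j\log d/d)$.

*Example 2 (the mean-information bound):* Let $A=0$, $Q=I_2$ and $d$ be even. Each coordinate has $d$ reliable sensors of unit precision. One extra sensor measures the first coordinate with precision $d^2$ and arrival rate $1/2$.

Consider the surrogate $\operatorname{Tr}(I+\sum_i\gamma^i\lambda_iS_i)^{-1}$. The extra sensor together with $d-1$ sensors of the second coordinate gives the value $1/(1+d^2)+1/d$. Any other selection containing the extra sensor gives more than $1/(d-1)$, and any selection without it gives at least $4/(d+2)$. The first selection is therefore the minimizer. Its true cost exceeds $1/2$, whereas an even split of reliable sensors costs $4/(d+2)$.

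## VI. Conclusion

Under independent losses, nondegenerate process noise and a fixed moment exponent, and for budgets above the threshold, the worst-case price of fixing the sensors is $\mathcal E/(\mathcal E-\Theta(\Delta))$. A randomized algorithm attains this order for the true expected error, and improving the order is NP-hard.

The constants are large and have not been optimized. The running time is polynomial in $\kappa$ rather than in $\log\kappa$. Correlated losses, singular $Q$, and schedules that react to acknowledgments are not covered.

## Appendix

We need the following inequality.

*Lemma 7 (Matrix Bernstein [22]):* Let $Y_i$ be independent, centered, symmetric $n\times n$ random matrices with $\|Y_i\|\le R$ and $\|\sum_i\mathbf EY_i^2\|\le v$. Then
$$\Pr\Big\{\Big\|\sum_iY_i\Big\|\ge a\Big\}\le2n\exp\Big(-\frac{a^2}{2v+2Ra/3}\Big).$$

### A. Proof of Lemma 2

Let $\rho(y)=\log y+1/y-1$ for $y\ge1$, and $\rho(y)=0$ otherwise. Then $\rho\ge0$, $\rho'$ is Lipschitz, and $y^2|\rho''(y)|\le1$ for $y\ne1$. For $Z>0$ put $y_i=L\operatorname{Tr}(S_iZ)$, $t_i=1-1/\max\{1,y_i\}$, and
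$$V(Z)=\eta\operatorname{Tr}Z-\log\det Z+\frac1L\sum_i\lambda_i\rho(y_i).$$
Note that $\rho'(y_i)=t_i(1-t_i)$. Form $B$ from these $t_i$.

Start at $Z=I/\eta$. While $\|Z^{1/2}BZ^{1/2}-I\|>1/2$, choose a unit vector $v$ with $|v'Z^{1/2}BZ^{1/2}v-1|>1/2$. Consider
$$Z_a=Z+aZ^{1/2}vv'Z^{1/2},\qquad|a|\le1/2 .$$
Along this path $y_i$ becomes $y_i+ae_i$, with $0\le e_i\le y_i$. The derivative of $V(Z_a)$ at zero is $v'Z^{1/2}BZ^{1/2}v-1$. Almost everywhere, the second derivative is
$$(1+a)^{-2}+\frac1L\sum_i\lambda_i\rho''(y_i+ae_i)e_i^2\le4+4N\le8N .$$
A step $a=\pm1/(16N)$ of the appropriate sign lowers $V$ by at least $1/(64N)$.

The initial point minimizes the first two terms of $V$. By (3), the third term is initially at most $N\log(L\kappa/\eta)$. This bounds the number of steps.

At termination, $I/2\le Z^{1/2}BZ^{1/2}\le3I/2$. Thus $B^{-1}\le2Z$, and
$$\operatorname{Tr}(\tilde S_iB^{-1})\le2\operatorname{Tr}(\tilde S_iZ)\le2/L .$$
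When $t_i>0$, we have $\operatorname{Tr}(\tilde S_iZ)=1/L$. Hence
$$\frac1L\sum_i\lambda_it_i=\operatorname{Tr}\big(Z^{1/2}(B-\eta I)Z^{1/2}\big)\le\frac{3r}2,$$
because the matrix has rank at most $r$ and norm at most $3/2$. ■

### B. Proof of Lemma 3

Since $\tilde\gamma^i\ge t_i$, we have $M\ge B$. Consequently
$$\ell_i\le2/L\le1/32,\qquad\tilde S_i\le(2/L)M,\qquad\sum_i\lambda_i\tilde\gamma^i\ell_i\le r .$$
If $z^i<1$, then $t_i<1/2$, so $S_i\le2\tilde S_i$. Coordinates equal to one never move in step 3.

*Part 1.* We have $c_i\le\omega\lambda_i$. Step 1 adds at most $3\omega rL$ to the cost, and step 2 adds at most $32\omega r+\omega$. At level $j$ of step 3, the sorted cost differences sum to at most $\max_ic_i$, so the cost grows by at most $2^{-j}\omega$. The total increase is at most $\omega r(3L+34)\le4\omega rL$.

*Part 2.* From $\tilde\gamma^i\le z^i\le2\tilde\gamma^i+1/N$ we get $M\le M(z)\le3M$. Put $G_i=\lambda_iM^{-1/2}\tilde S_iM^{-1/2}$, so that $0\le G_i\le(2/L)I$.

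Suppose that the vector $u$ entering level $j$ has $M(u)\le4M$. The change in $M^{-1/2}M(u)M^{-1/2}$ is a sum of independent terms $\pm2^{-j}(G_i-G_{i'})$, where $G_{i'}=0$ for an unpaired coordinate. Each term has norm at most $2^{1-j}/L$. Every moving coordinate has $u^i\ge2^{-j}$, so the sum of the squared terms is at most
$$2\cdot4^{-j}\sum_{i\text{ moving}}G_i^2\le\frac{4\cdot2^{-j}}L\sum_iu^iG_i\le\frac{16\cdot2^{-j}}L\,I .$$
Let $a_j=(3/4)^j/6$. Since $2^ja_j^2\ge1/36$, Lemma 7 shows that the change exceeds $a_j$ in norm with probability at most $2ne^{-L/1200}$. As $\sum_ja_j\le1/2$, induction over the levels proves regularity with probability at least $1-\delta$.

Now fix a regular $\xi$. Apply Lemma 7 to $\sum_i\xi^i(\tau_k^i-\lambda_i)M^{-1/2}\tilde S_iM^{-1/2}$, with $R=2/L$, $v=8/L$ and $a=1/4$. With probability at least $1-\delta$,
$$\eta I+U_k(\xi)\ge M(\xi)-M/4\ge M/4 . \tag{8}$$
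Every unselected sensor has $S_i\le2\tilde S_i\le M/4$. So (8) implies $U_k(\mathbf 1)\le(N+1)(\eta I+U_k(\xi))$, which proves (4).

*Part 3.* Process the pairs one at a time. Then $\xi-z$ is a sum of martingale increments, each supported on at most two coordinates. Any such vector $u$ satisfies $uu'\le2\operatorname{diag}((u^i)^2)$. By orthogonality of the increments,
$$\mathbf E\xi=z,\qquad\operatorname{Cov}\xi\le2\operatorname{diag}\big(z^i(1-z^i)\big). \tag{9}$$

Put $Z=\mathbf H(z)^{-1}D$, $g_i=\operatorname{Tr}(Z'\mathbf S_iZ)\ge0$ and $\Xi=\sum_i(\xi^i-z^i)\mathbf S_i$. The resolvent identity gives
$$f(\xi)=f(z)-\sum_i(\xi^i-z^i)g_i+\operatorname{Tr}\big(Z'\Xi\,\mathbf H(\xi)^{-1}\Xi Z\big).$$
The linear term has mean zero, since the rounding is independent of the arrivals. The last term never exceeds $\kappa^2/\eta^3$.

Outside an event of probability at most $(T+1)\delta$, (8) holds at all $T$ times. The last term is then at most
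$$4\operatorname{Tr}\big(Z'\Xi(I\otimes M^{-1})\Xi Z\big).$$
For fixed arrivals, this is a positive semidefinite quadratic form in $\xi-z$. For $z^i<1$ we have $S_iM^{-1}S_i\le2\ell_iS_i$. By (9), the mean of the form over $\xi$ is thus at most $16\sum_i\ell_iz^i(1-z^i)g_i$.

Next, $16\ell_iz^i(1-z^i)\le z^i-\gamma^i$. This is clear if $z^i=1$. Otherwise it follows from $z^i\ge(1+32\ell_i)\gamma^i$ and $(1-16\ell_i)(1+32\ell_i)\ge1$. Finally, convexity gives
$$f(z)+\sum_i(z^i-\gamma^i)g_i\le f(\gamma).$$
Averaging over the arrivals completes the proof. ■

### C. Proof of Lemma 4

*Step 1: the all-sensor filter forgets.* Let $\Psi_j$ be the $j$-step *a priori* map with all sensors on, so $\Psi_j(I)=X_{j+1}^\circ$. Put $\Gamma_j=\Psi_j(I)-\Psi_j(0)\ge0$. Concavity gives
$$\Psi_j(aI)\le\Psi_j(I)+a\Gamma_j\quad\text{for }a\ge1 . \tag{10}$$
The matrix $\Psi_j(0)$ has the law of $\Psi_{j-1}(I)$. Since $(x-y)^p\le x^p-y^p$ for $x\ge y\ge0$,
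$$\mathbf E(\operatorname{Tr}\Gamma_j)^p\le\mathbf E(\operatorname{Tr}\Psi_j(I))^p-\mathbf E(\operatorname{Tr}\Psi_{j-1}(I))^p . \tag{11}$$
The right sides sum to at most $\kappa^p$. Hence some $j_0\le j_1:=\lceil(16\kappa)^p\rceil$ has $\mathbf E(\operatorname{Tr}\Gamma_{j_0})^p\le16^{-p}$.

Define $G_j=\Psi_j(I)/(8\kappa)+2\Gamma_j$. The $L^p$ norm of $\|G_j\|$ is at most $3\kappa$ for every $j$, and at most $1/4$ for $j=j_0$.

*Step 2: contraction over a stopped block.* Let $s=32N\kappa$, and let $b\ge1$ be chosen below. Run the *a priori* recursion of the selection from $Y_0=sI$, using $U_j(\xi)$ to pass from $Y_{j-1}$ to $Y_j$. Call time $j$ *bad* if the event in (4) fails. Let $\sigma$ be the first $j\ge1$ such that $j$ is bad, or $\|Y_j\|>sb$, or $j=j_0$.

If $j\le\sigma$ is not bad, then $\|Y_{j-1}\|\le sb$ gives
$$(1+\eta sb)\big(Y_{j-1}^{-1}+U_j(\xi)\big)\ge Y_{j-1}^{-1}+U_j(\mathbf 1)/(2N).$$
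By induction, $Y_j\le(1+\eta sb)^j\,2N\,\Psi_j(16\kappa I)$ for these $j$. Set $\eta_0=1/(2sbj_1)$. The first factor is then at most $2$, and (10) yields $Y_j\le sG_j$.

Let $\zeta=\|Y_\sigma\|/s$. By (3), $\zeta\le\kappa^2b$ always. The probability that $\sigma$ is bad or $\zeta>b$ is at most $j_1(\delta+(3\kappa/b)^p)$. Otherwise $\sigma=j_0$ and $\zeta\le\|G_{j_0}\|$. Therefore
$$\mathbf E\zeta^q\le\tfrac14+(\kappa^2b)^qj_1\big(\delta+(3\kappa/b)^p\big).$$
Since $q<p$, we can choose a polynomial $b$, and then a polynomial $1/\delta_0$, so that $\mathbf E\zeta^q\le1/2$.

*Step 3: renewal.* Starting at time $1$, divide time into blocks by restarting this stopping rule at the end of each block. Put $\chi_k=\max\{1,\|X_k\|/s\}$. If a block starts at $k$, then (1) gives $X_{k+j}\le\chi_kY_j$ for $j\le\sigma$, where $Y_j$ and $\sigma$ belong to that block. The arrivals from time $k$ onward are independent of $\chi_k$ and of the event that a block starts at $k$.

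Let $v_k=\mathbf E[\chi_k^q;\ \text{a block starts at }k]$, which is finite. For $k>j_0$,
$$v_k\le1+\sum_{j=1}^{j_0}v_{k-j}\,\mathbf E[\zeta^q;\ \sigma=j].$$
The coefficients sum to at most $1/2$, so $v_k$ is bounded and $\limsup v_k\le2$.

Every time $k$ lies in a block that started at some $k-j$ with $0\le j<\sigma\le j_0$. Then $\|X_k\|\le sb\chi_{k-j}$. Hence $\limsup\mathbf E\|X_k\|^q\le2j_1(sb)^q$, which is polynomial. ■

*The last claim of Remark 1:* The sequence $\mathbf E\operatorname{Tr}X_k^\circ$ is nondecreasing. If $J^\star<\infty$, its averages are bounded by monotonicity in the sensors, so it is bounded. Then (11) with exponent one gives a $j$ with $\mathbf E\operatorname{Tr}\Gamma_j\le1/4$. By (10), $\mathbf E\|\Psi_j(aI)\|\le a/2$ for large $a$. This random variable is bounded, so $\vartheta=\mathbf E(\|\Psi_j(aI)\|/a)^p<1$ for some $p>1$. By (1),
$$\mathbf E\|X^\circ_{k+j}\|^p\le\vartheta\big(a^p+\mathbf E\|X_k^\circ\|^p\big),$$
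so these moments are bounded. ■

### D. Proof of Lemma 5

The argument is a quantitative form of the contraction property of Riccati maps [19]. Since $q>1$, there is a polynomial $b\ge2$ such that, with $T=1+\lceil b\log(8b/\mu)\rceil$,
$$K_0\big(TK_0^q/b^q\big)^{1-1/q}\le\mu . \tag{12}$$
Set $\eta=\min\{\eta_0,\mu/(8b^3)\}$.

Relabel the $T$ times ending at $k$ as $1,\dots,T$. Let $\tilde X_j$ and $\tilde P_j$ be the covariances obtained from $\tilde X_1=I$ with information $\eta I+U_j(\xi)$. Then $I\le\tilde X_j\le X_j$ and $\mathbf E\operatorname{Tr}(W\tilde P_T)=F(\xi)$.

Suppose first that $\|X_j\|\le b$ throughout the window. Let $a_j\in[1,b]$ be the least number with $X_j\le a_j\tilde X_j$, and put $\hat a_j=(1+\eta b)a_j$. Since $\eta I\le\eta bX_j^{-1}$, we have $P_j\le\hat a_j\tilde P_j$. For $j<T$ it follows that
$$X_{j+1}\le\hat a_j\tilde X_{j+1}-(\hat a_j-1)I\le\Big(\hat a_j-\frac{\hat a_j-1}b\Big)\tilde X_{j+1}.$$
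Thus $a_{j+1}-1\le(1-1/b)(a_j-1)+\eta b^2$, and
$$a_T-1\le be^{-(T-1)/b}+\eta b^3\le\mu/4 .$$
Hence $P_T\le(1+\mu)\tilde P_T$.

On the complementary event, use $\operatorname{Tr}(WP_T)\le\|X_T\|$. By Lemma 4 and Markov's inequality, the upper limit of the probability of this event, as $k\to\infty$, is at most $TK_0^q/b^q$. By Hölder's inequality and (12), its contribution to the expectation has upper limit at most $\mu$. ■

### E. Proof of Lemma 6

*Part 1.* Call a frame *complete* for a vertex if a packet from that vertex arrives at each of its times. When all $m$ sensors transmit, a frame is complete with probability at least $1-2h/(4h)=1/2$, independently of other frames.

Consider an edge and a frame that is complete for one of its endpoints. Number the times of the frame $0,\dots,2h-1$. Let $\hat s_l$ and $\hat g_l$ be received measurements of the corresponding position and input, and set
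$$\hat u=\frac1{h^2}\sum_{i=0}^{h-1}\Big(\hat s_{i+h}-\hat s_i-\sum_{l=i}^{i+h-1}\hat g_l\Big).$$
This is a convex combination of the drifts in the frame, plus two independent errors. The position measurements contribute variance $2h^{-3}$. The input measurements and $w^s$ contribute at most $2h^{-3}$. So after the frame has ended, and $a$ steps after it began, $\hat u$ estimates the current drift with mean squared error at most $4h^{-3}+ah^{-4}$. If no complete frame has occurred, the zero estimate satisfies the same bound with $a$ equal to the current time.

Under the hypothesis, $a$ is stochastically dominated by $10hG$, where $G$ is geometric on $\{1,2,\dots\}$ with parameter $1/2$. By optimality of the Kalman filter, the weighted variance of the drift is stochastically dominated by $4+10G$. Positions and inputs have *a posteriori* variance at most one. Therefore
$$J\le O(\nu)+\frac{b^4}{j+1}\le\frac{b^4}j,$$
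because $b^4/(j(j+1))\ge b^2$, $\nu\le b$, and $b$ is large.

*Part 2.* The first bound is the error of $x^0$ alone. For the second, take an edge with no active endpoint. By (6), each endpoint delivers nothing at a given time with probability at least
$$(1-\lambda)^{(1-\alpha)m}\ge h^{\alpha-1}/8=:\pi .$$

Use a window of length $T=\lceil h^{1+\alpha}\rceil$ and reveal the state at its start, which can only lower the error. By (2) and the Cauchy–Schwarz inequality, the final variance of the drift is at least $1/\mathcal Q(x)$ for every trajectory $x$ with $x_0=0$ and final drift one. Here $\mathcal Q$ is the quadratic form of $\Omega+\operatorname{diag}(U_1,\dots,U_T)$.

Choose a trajectory supported on this edge, with $u_l=l/T$. At each endpoint, start from $s_0=0$ and proceed as follows.

- If a packet arrives at time $l$, set $g_l=0$ and $s_{l+1}=s_l+u_l$.
- Otherwise, set $g_l=-s_l-u_l$ and $s_{l+1}=0$.

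The position equations hold exactly, and the input is zero whenever it is measured. Hence
$$\mathcal Q(x)\le\frac{h^4}T+\sum_{\text{endpoints}}\ \sum_{l=1}^T\big(s_l^2+g_l^2\big).$$
Both $|s_l|$ and $|g_l|$ are at most one plus the length of the unbroken run of arrivals just before $l$. This quantity has second moment at most $2/\pi^2$. Therefore
$$\mathbf E\mathcal Q(x)\le h^4/T+8T/\pi^2\le1025\,h^{3-\alpha}.$$
By Jensen's inequality, the expected weighted variance of the drift is at least $h^\alpha/1025=b^6/1025$ at every time $k\ge T$.

*Part 3.* Work in the unscaled coordinates. We have $\|A\|\le3$, $\|Q\|\le1$, $n\le b$, $N\le4b$ and $\|Q^{-1}+S\|\le h^4+Nh^3$. With all sensors on, the proof of part 1 bounds the $L^p$ norm of $\operatorname{Tr}P_k$ by $O_p(n)$. The same order then holds for $\operatorname{Tr}X_{k+1}^\circ$. Thus $\kappa=h^5$ is valid for large $b$.

Finally, $\omega=1/\lambda$, $r=6\nu+1\le7\nu$ and $N\kappa\le h^6$. By (6), $\Delta\le42\nu\log h/\lambda\le84m\nu$. ■
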